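# Second-Order Fine-Tuning on √T Coordinates: The Collapse of a Hessian Informed Zeroth-Order Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

HiZOO (Zhao et al., 2025) fine-tunes a model from forward passes, drawing its perturbations from a diagonal covariance learned from second differences of the loss. Its convergence theorem assumes two-sided bounds on this covariance. We ask how many coordinates the learned covariance actually keeps in training. For every fixed smooth scale and every smooth loss, convex or not, we prove that either the covariance blows up or, after a polylogarithmic burn-in, **only $\tilde O(\sqrt T)$ coordinates are trained in $T$ steps**. The exponent $1/2$ is optimal. On the isotropic quadratic in dimension $d$, the iteration complexity **jumps from $\tilde O(d)$ to $\tilde\Theta(d^2)$** as the smooth scale crosses $d^{-1/2}$. On a diagonal quadratic with two distinct curvatures, **every schedule of smooth scales and every non-divergent choice of step sizes needs $\tilde\Omega(d^2)$ steps**, although $O(d)$ suffice with the true Hessian.

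## 1 Introduction

Zeroth-order optimizers such as MeZO (Malladi et al., 2023) avoid backpropagation by moving along random directions. These directions are isotropic, so they ignore differences in curvature between parameters. HiZOO (Zhao et al., 2025) estimates the diagonal Hessian from a third loss value and averages the estimates with a weight $\alpha$, called the smooth scale. It then samples directions from the inverse $\Sigma_t$ of this average.

The analysis of HiZOO treats the two halves of the method separately. A single Hessian estimate is studied for a given $\Sigma$, and convergence is derived on the assumption that the entries of $\Sigma_t$ stay in a fixed interval. In the algorithm, however, each estimate of an entry is a random multiple of its current value. Estimation errors therefore compound, and the logarithm of each variance performs a random walk with a weak restoring force. A coordinate whose variance falls far below the largest one is no longer trained.

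This raises a question: *when HiZOO is run on all parameters, how many of them does it train?* Our contributions are as follows.

1. On convex quadratics, for any schedule $\alpha_t$, the curvature signal exceeds the noise level in only $O(\sqrt T)$ entries of $\Sigma_T$ (Theorem 3.2).
2. For constant $\alpha$ and arbitrary smooth minibatch losses, a bounded $\Sigma_t$ collapses within $\tilde O(\alpha^{-2})$ steps. Afterwards, only $\tilde O(\alpha^{-2})$ coordinates are active at any one time, and only $\tilde O(\sqrt T/\alpha)$ are ever active up to time $T$. On convex quadratics the last bound is $\tilde O(\sqrt T)$ (Theorem 3.4).
3. We deduce $\tilde\Omega(d^2)$ lower bounds on the iteration complexity, one of which holds for every schedule (Theorem 4.1). We match both up to logarithms (Theorem 4.2).

## 2 Related Works

**Zeroth-order Hessian estimation.** Qiu et al. (2026) and Ji et al. (2026) identify the bias of the uncorrected central-difference estimator, and the former reduce variance with a baseline. Closest to our Theorem 3.2, Balsubramani (2026) observes that a random diagonal estimator needs about $(\operatorname{tr}H/H_{ii})^2$ probes to resolve $H_{ii}$. These statements concern a given sampling distribution. Theorem 3.2 holds while the distribution is being learned, and the collapse is caused by that feedback.

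**Preconditioned zeroth-order optimizers.** Ye et al. (2025) prove rates when an approximate Hessian is supplied. Dbouk et al. (2026) show that the second moment tracked by ZO-Adam is, in high dimension, nearly the same in all coordinates. HiZOO's multiplicative update behaves in the opposite way: its entries separate without bound as the dimension grows, even when all curvatures are equal. We know of no earlier collapse theorem or superlinear lower bound for HiZOO.

**Genetic drift and controlled random walks.** Noise-driven degeneration of a learned sampling distribution is known as genetic drift (Sudholt and Witt, 2016; Doerr and Zheng, 2020). On $n$ bits, update strengths somewhat above $n^{-1/2}$ slow down the compact genetic algorithm on OneMax (Lengler et al., 2018). Our exponent has the same origin as in Aldous' "up the river" problem, where a unit drift shared among $K$ Brownian particles saves order $\sqrt K$ of them (Tang and Tsai, 2018). We borrow the drift-budget viewpoint and heat-kernel test functions from that setting. Our walks are discrete, dependent and coupled through an arbitrary loss, and we use none of its theorems.

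## 3 Methods

We first write HiZOO coordinate by coordinate. We then separate its update into signal and noise, and state the collapse theorem. The letters $c,C$ denote positive absolute constants, and $U\sim\mathcal N(0,1)$.

### 3.1 Preliminaries

**Definition 3.1 (HiZOO).** Let $\Sigma_t=\operatorname{diag}(\sigma_{t,1},\dots,\sigma_{t,d})$, $\Sigma_0=I$ and $\mu>0$. At step $t$, a minibatch loss $\mathcal L_t$ and a smooth scale $\alpha_t\in[0,1/2]$ are chosen, possibly depending on the past. Then a fresh $u_t\sim\mathcal N(0,I_d)$ is drawn, and

$$z_t=\Sigma_t^{1/2}u_t,\qquad q_t=\frac{|\mathcal L_t(\theta_t+\mu z_t)+\mathcal L_t(\theta_t-\mu z_t)-2\mathcal L_t(\theta_t)|}{2\mu^2},$$

$$\sigma_{t+1,i}^{-1}=\sigma_{t,i}^{-1}\big(1-\alpha_t+\alpha_tq_t\psi(u_{t,i})\big),\qquad \theta_{t+1}=\theta_t-h_t\Sigma_{t'}^{1/2}u_t. \tag{1}$$

Algorithm 1 of Zhao et al. uses $\psi(y)=y^2$ and $t'=t+1$. Their equations (1)–(5), with the default of one sample per step, use $\psi(y)=|y^2-1|$ and $t'=t$. Unless stated otherwise, we allow either $\psi$ and either $t'$.

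The scalar $h_t$ may be any function of the past and of $u_t$, which covers all learning rates and line searches. We write $\mathbb E_t$ for expectation given everything that precedes the draw of $u_t$.

### 3.2 Signal and Noise in the Diagonal Hessian Estimator

Define

$$b_t=\frac{\alpha_tq_t}{1-\alpha_t},\qquad g(b,y)=\log(1+b\psi(y))-\mathbb E\log(1+b\psi(U)),\qquad \mathsf v(b)=\mathbb E\,g(b,U)^2,$$

$$p_{t,i}=\mathbb E_t\,g(b_t,u_{t,i}),\qquad v_t=\mathbb E_t\,\mathsf v(b_t),\qquad \tau_t=\sum_{s<t}v_s .$$

Taking logarithms in (1) gives

$$\log\sigma_{t,i}^{-1}=\Lambda_t+\sum_{s<t}g(b_s,u_{s,i})=\Lambda_t+M_{t,i}+P_{t,i},\qquad P_{t,i}=\sum_{s<t}p_{s,i}. \tag{2}$$

Here $\Lambda_t$ does not depend on $i$, and $M_{t,i}$ is a martingale. If the losses do not depend on coordinate $i$, then $P_{t,i}=0$ and $M_{t,i}$ has predictable quadratic variation exactly $\tau_t$. We therefore call $P_{t,i}$ the *signal* and $\sqrt{\tau_t}$ the *noise level*.

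**Theorem 3.2.** *If every $\mathcal L_t$ is a convex quadratic, then for every schedule and every $t$,*

$$\|p_t\|_1\le C\sqrt{v_t},\qquad \sum_{i=1}^d\sum_{s<t}|p_{s,i}|\le C\sqrt{t\,\tau_t}.$$

*In particular, at most $C\sqrt T/\varepsilon$ coordinates have $|P_{T,i}|>\varepsilon\sqrt{\tau_T}$.*

*Proof.* See Appendix A.2. ∎

### 3.3 Collapse Analysis

Fix a horizon $T$ and a number $\ell\ge\max\{\ell_0,10\log(2dT)\}$, where $\ell_0$ is a large absolute constant.

**Definition 3.3.** The set of *active* coordinates at time $t$ is

$$A_t=\{i:\ \sigma_{t,i}\ge e^{-4\ell}\max_j\sigma_{t,j}\}.$$

**Theorem 3.4.** *Let $\alpha_t\equiv\alpha\in(0,1/2]$ and $L,B\ge1$. Suppose every $\mathcal L_t$ has an $L$-Lipschitz gradient and $\ell\ge10\log(2dTLB/\alpha)$. Let $T_*$ be the largest $t\le T$ such that $\Sigma_s\preceq BI$ for all $s\le t$. Put*

$$t_0=\lceil\ell^C/\alpha^2\rceil,\qquad J=\bigcup_{t_0\le t\le T_*}A_t .$$

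*With probability at least $1-e^{-\ell/3}$, the following hold.*

*(a) $|A_t|\le\ell^C/\alpha^2$ for all $t_0\le t\le T_*$.*

*(b) $|J|\le\ell^C\sqrt T/\alpha$. If every $\mathcal L_t$ is a convex quadratic, then $|J|\le\ell^C\sqrt T$.*

*(c) $\|(\theta_{t+1}-\theta_t)_{J^c}\|\le e^{-\ell}\|\theta_{t+1}-\theta_t\|$ for all $t_0\le t<T_*$.*

*Moreover, if every $\mathcal L_t$ is $\lambda_0$-strongly convex with $0<\lambda_0\le1$, and $B=(dT)^8/(\alpha\lambda_0)$, then $T_*=T$ with probability at least $1-C/(dT)$.*

*Proof.* See Appendix A.3. ∎

The intuition is as follows. In $T$ steps, noise spreads the log-variances over a range of about $\alpha\sqrt T$. Only active coordinates influence $q_t$, so only they receive a correcting signal. On a convex quadratic, this signal totals about $\alpha T$, which is enough to correct about $\sqrt T$ coordinates.

Assumption B.3 of Zhao et al. places all entries of $\Sigma_t$ in an interval $[\beta_{\min},\beta_{\max}]$, and their convergence bound grows with $\beta_{\max}/\beta_{\min}$. Suppose that $\alpha$ is fixed, $T=d$, and $L,\beta_{\max}\le\operatorname{poly}(d)$. Part (a) with $\ell=d^c$ then forces $\beta_{\max}/\beta_{\min}\ge\exp(d^c)$, whatever the loss.

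## 4 Iteration Complexity on Test Functions

In this section $\mathcal L_t=\mathcal L=\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)$, where $H\succ0$ is diagonal and $\theta_0\ne\theta^*$. A run *halves the loss within $T$ steps* if, for some $t\le T$,

$$\mathcal L(\theta_t)\le\tfrac12\mathcal L(\theta_0)\qquad\text{and}\qquad \max_{s\le t}\mathcal L(\theta_s)\le d\,\mathcal L(\theta_0).$$

The second condition is our meaning of "non-divergent".

As a benchmark, exact line search along $z\sim\mathcal N(0,H^{-1})$ multiplies the expected loss by $1-1/d$ at each step. It therefore halves the loss in $O(d)$ steps. For isotropic $H$, this method is MeZO with line search.

### 4.1 Lower Bounds

**Theorem 4.1.** *In each case below, for every rule $h_t$, the probability that HiZOO halves the loss within $d^2/(\log d)^C$ steps tends to zero as $d\to\infty$.*

*(a) $H=(2/d)I$, the point $\theta_0$ is arbitrary, and $\alpha_t\equiv\alpha\ge(\log d)^C/\sqrt d$.*

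*(b) $H=\operatorname{diag}(\kappa I_{d/2},I_{d/2})$ with $\log\kappa\ge(\log d)^C$, the vector $\theta_0-\theta^*$ is the indicator of the second block, and $(\alpha_t)$ is any schedule, possibly adaptive.*

*Proof.* See Appendix B. ∎

### 4.2 Matching Upper Bounds

**Theorem 4.2.** *Let $\psi(y)=y^2$ and $t'=t$. Use exact line search, which is the learning rate $\eta_t=1/(2q_t)$ and needs no extra evaluation. Each of the following holds with probability at least $3/4$.*

*(a) If all $H_{ii}\in[1/\kappa,\kappa]$, $\alpha_t\equiv\alpha\in(0,c]$ and $\varepsilon\in(0,1/2]$, then $\mathcal L(\theta_T)\le\varepsilon\mathcal L(\theta_0)$ for*

$$T\ge(d^2+d/\alpha)\log^C\!\big(2d\kappa/(\alpha\varepsilon)\big).$$

*(b) If $H=(2/d)I$, $\alpha_t\equiv\alpha\le d^{-1/2}(\log d)^{-C}$ and $d\ge C$, then the loss is halved within $Cd\log^2d$ steps.*

*Proof.* See Appendix C. ∎

For this version of HiZOO, the two theorems give the following complexities.

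| Hessian | Smooth scale | Steps to halve the loss |
|---|---|---|
| $(2/d)I$ | $\alpha\le d^{-1/2}(\log d)^{-C}$ | $\tilde O(d)$ |
| $(2/d)I$ | $d^{-1/2}(\log d)^{C}\le\alpha\le c$ | $\tilde\Theta(d^2)$ |
| two blocks, $\log\kappa=(\log d)^C$ | best schedule | $\tilde\Theta(d^2)$ |

The exponent of $T$ in Theorem 3.4(b) is therefore optimal. With a smaller exponent, the proof of Theorem 4.1(a) would contradict Theorem 4.2(a).

## 5 Conclusion

With a fixed smooth scale and a bounded covariance, HiZOO turns into a sparse method that trains $\tilde O(\sqrt T)$ coordinates. Tuning cannot remove the resulting $d^2$ barrier on diagonal quadratics. The barrier comes from the update rule, since $2d+1$ evaluations along the axes determine such a quadratic exactly.

The results are asymptotic, and their logarithmic factors are large. They do not contradict the reported experiments. For a value such as $\alpha=10^{-8}$, used by Qiu et al. (2026), the time $t_0$ far exceeds a fine-tuning run. Theorem 3.2 does apply at that scale, but only to quadratic losses. We have not treated HiZOO-L, and we do not know whether general losses need the factor $1/\alpha$ in Theorem 3.4(b).

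## A Detailed Collapse Analysis

We fix conventions, prove the two theorems, and then prove the three lemmas they use.

### A.1 Conventions

Put $\delta=e^{-\ell}$ and $\Gamma=\ell^6$, and note that $dT\le\delta^{-1/10}$. "With high probability" (w.h.p.) means with failure probability at most $C\delta^{1/2}$.

Let $m(b)=\min(b,1)$ and $G(b,y)=g(b,y)/m(b)$, extended by $G(0,y)=\psi(y)-\mathbb E\psi(U)$. Define

$$\mathcal E_t=\Big\{\max_i\sup_{b\ge0}|G(b,u_{t,i})|\le\Gamma\Big\},\qquad \xi_{t,i}=g(b_t,u_{t,i})\mathbf 1_{\mathcal E_t},$$

$$\bar v_t=v_t+\delta,\qquad \rho_t=\|\mathbb E_t\xi_t\|_1/\sqrt{\bar v_t}.$$

Thus $|\xi_{t,i}|\le\Gamma m(b_t)$. On $\mathcal E_t$, both $u_{t,i}^2$ and $\psi(u_{t,i})$ are at most $2\Gamma$. By Lemma A.1, w.h.p. $\mathcal E_t$ holds for all $t<T$. We assume this in pathwise statements.

We also allow fixed weights $\omega_i>0$. In that case $A_t$ is defined using $\omega_i\sigma_{t,i}$ in place of $\sigma_{t,i}$, and $\|x\|_\omega^2=\sum_i\omega_ix_i^2$.

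W.h.p. all $|u_{t,i}|\ge\delta^{3/4}$. Compare the inactive entries of $\Sigma_{t'}^{1/2}u_t$ with the entry of largest weighted variance. Since $\delta^2\sqrt{2\Gamma d}/\delta^{3/4}\le\delta$, we get

$$\|(\theta_{t+1}-\theta_t)_{A_{t'}^c}\|_\omega\le\delta\,\|\theta_{t+1}-\theta_t\|_\omega\qquad(t<T). \tag{3}$$

We use the inequality of Freedman (1975) in the following form. Let a martingale start at zero and have increments bounded by $a$, and fix $V$. With probability at least $1-2\delta$, its absolute value is at most $C(\sqrt{\ell V}+\ell a)$ at all times when its predictable quadratic variation is at most $V$.

Apply this to $\sum_{s<t}(\xi_{s,i}-\mathbb E_s\xi_{s,i})$, which by Lemma A.1 differs from $M_{t,i}$ by at most $T\delta^2$. For each fixed $V$, w.h.p.

$$|M_{t,i}|\le\Gamma\sqrt V+\Gamma^2\quad\text{for all $i$ and all $t\le T$ with }\tau_t\le V. \tag{4}$$

### A.2 Proof of Theorem 3.2

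Here $b_t=u_t^\top Q_tu_t$, where

$$Q_t=\frac{\alpha_t}{2(1-\alpha_t)}\Sigma_t^{1/2}\,\nabla^2\mathcal L_t\,\Sigma_t^{1/2}\succeq0 .$$

Since $\mathbb E_tb_t^2\le3(\operatorname{tr}Q_t)^2$, the Paley–Zygmund inequality gives

$$\mathbb P_t\big(b_t\ge\tfrac12\operatorname{tr}Q_t\big)\ge\tfrac1{12}. \tag{5}$$

With Lemma A.1(i), these two facts give $v_t\asymp m(\operatorname{tr}Q_t)^2$. Lemma A.2 now yields $\|p_t\|_1\le C\sqrt{v_t}$. Summing over time and applying Cauchy–Schwarz proves the second bound. ∎

By Lemma A.1(ii), it also follows that $\rho_t\le C$ for convex quadratics.

### A.3 Proof of Theorem 3.4

**Step 1: inactive coordinates receive almost no signal.** Suppose $\Sigma_t\preceq BI$ and $i\notin A_t$. Let $b_t^{(i)}$ be the value of $b_t$ when $u_{t,i}$ is replaced by zero. Given the past, it is independent of $u_{t,i}$, so $\mathbb E_tg(b_t^{(i)},u_{t,i})=0$.

The signed second difference divided by $2\mu^2$ has a gradient in $z$ of norm at most $L\|z\|$. Hence

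$$|b_t-b_t^{(i)}|\le L\|z_t\||z_{t,i}|\le LB\delta^2\|u_t\||u_{t,i}|.$$

As $|\partial_bg(b,y)|\le C(1+y^2)$, we obtain $\sum_{i\notin A_t}|p_{t,i}|\le CLBd^{3/2}\delta^2\le\delta$.

For the active coordinates, Lemma A.1(iii) implies $\|\mathbb E_t\xi_t\|_2\le\sqrt{\Gamma\bar v_t}$. Together with Lemma A.1(ii), this gives

$$\rho_t^2\le4\Gamma|A_t|\qquad(t\le T_*). \tag{6}$$

**Step 2: the noise does not stop.** Smoothness gives $q_t\le\frac L2\|u_t\|^2\max_j\sigma_{t,j}$. Apply (1) to the coordinate of largest variance. It shows that $1/\max_j\sigma_{t,j}$ increases by at most $2Ld\Gamma^2$ per step. Up to time $T_*$ we therefore have

$$e^{-\ell}\le\max_j\sigma_{t,j}\le e^\ell,\qquad b_t\le e^\ell .$$

In particular, $\log(1+b_t\psi(u_{t,i}))\le2\Gamma m(b_t)$.

Let $W=\lceil\Gamma^{12}/\alpha^2\rceil$ and $r+W\le T_*$, and let $j$ maximize $\sigma_{r,j}$. With sums over $r\le s<r+W$,

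$$2\ell\ge\log\frac{\sigma_{r+W,j}}{\sigma_{r,j}}\ge\alpha W-2\Gamma\sum_sm(b_s).$$

So $\sum_sm(b_s)\ge\alpha W/(4\Gamma)$, and Cauchy–Schwarz gives $\sum_sm(b_s)^2\ge\Gamma^{10}/16$.

Every random variable $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. The resulting supermartingale and a union bound over $r$ show that w.h.p.

$$\sum_sm(b_s)^2\le2\sum_s\mathbb E_sm(b_s)^2+\ell$$

in every window. By Lemma A.1(i),

$$\tau_{r+W}-\tau_r\ge\Gamma^9\qquad\text{whenever }r+W\le T_*. \tag{7}$$

**Step 3: bootstrapping.** For $W\le t\le T_*$, apply Lemma A.3 on $[t-W,t]$. By (6) and (7),

$$|A_t|\le\Gamma^7\Big(1+2\sqrt{\Gamma W\max_{t-W\le s<t}|A_s|}\Big)\le\tfrac12\max_{t-W\le s<t}|A_s|+\Gamma^{16}W .$$

By induction, $|A_t|\le2^{-k}d+2\Gamma^{16}W$ for $kW\le t\le T_*$. Hence $|A_t|\le3\Gamma^{16}W$ once $t\ge\lceil\ell\rceil W$. Choose $C$ so large that $t_0\ge(\lceil\ell\rceil+1)W$ and $3\Gamma^{16}W\le\ell^C/\alpha^2$. This proves (a).

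Next apply Lemma A.3 on $[t_0-W,T_*]$. By (6), (7) and the bound just proved,

$$|J|\le\Gamma^7\big(1+\sqrt{12\Gamma^{17}WT}\big)\le\ell^C\sqrt T/\alpha .$$

For convex quadratics, using $\rho_t\le C$ instead gives $|J|\le\Gamma^7(1+C\sqrt T)$. This proves (b). Part (c) follows from (3).

**Step 4: strongly convex losses.** Here $q_t\ge\frac{\lambda_0}2\sigma_{t,i}u_{t,i}^2$, so

$$\sigma_{t+1,i}^{-1}\ge\tfrac12\alpha\lambda_0u_{t,i}^2\psi(u_{t,i}).$$

Since $\mathbb P(U^2\psi(U)\le x)\le Cx^{1/4}$, a union bound over $t$ and $i$ gives $\mathbb P(T_*<T)\le C/(dT)$. ∎

### A.4 Lemmas

The first lemma holds however $b_t$ depends on $u_t$.

**Lemma A.1 (One step).** *For every $w\in\mathbb R^d$ determined before $u_t$ is drawn:*

*(i) $c\,m(b)^2\le\mathsf v(b)\le C\,m(b)^2$ for all $b\ge0$;*

*(ii) $\mathbb P_t(\mathcal E_t^c)\le\delta^5$ and $\|\mathbb E_t\xi_t-p_t\|_1\le\delta^2$;*

*(iii) $\mathbb E_t\langle w,\xi_t\rangle^2\le\Gamma\bar v_t\|w\|_2^2$;*

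*(iv) $\big|\sum_iw_i(\mathbb E_t\xi_{t,i}^2-v_t)\big|\le\Gamma\bar v_t\|w\|_2$.*

*Proof.* Fix $k\ge2$ and write $\psi=\psi(U)$. For $b<1$ we have $|\partial_b(b^{-1}\log(1+b\psi))|\le\psi^2/2$. For $b>1$, the variable $\partial_bG(b,U)$ is the centered version of $-1/(b(1+b\psi))$. Since $\mathbb P(\psi\le x)\le C\sqrt x$,

$$\mathbb E(1+b\psi)^{-k}\le\mathbb E(1+b\psi)^{-1}\le Cb^{-1/2}.$$

Hence $\|\partial_bG(b,U)\|_{L^k}\le Cb^{-1-1/(2k)}$ for $b>1$. Altogether,

$$\|G(0,U)\|_{L^k}+\int_0^\infty\|\partial_bG(b,U)\|_{L^k}\,db\le Ck^2. \tag{8}$$

So $b\mapsto G(b,U)$ is continuous in $L^2$ on $[0,\infty]$, with limit $\log\psi-\mathbb E\log\psi$ at infinity. It never vanishes, which gives (i).

By Hölder's inequality, (8) also holds for $G^2-\mathbb EG^2$, with $Ck^4$ on the right. Put

$$Z_1=\sup_b\Big|\sum_iw_iG(b,u_{t,i})\Big|,\qquad Z_2=\sup_b\Big|\sum_iw_i\big(G(b,u_{t,i})^2-\mathbb EG(b,U)^2\big)\Big|.$$

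Bound each supremum by the absolute value at $b=0$ plus the integral of the absolute derivative. The Marcinkiewicz–Zygmund inequality gives $\|\sum_iw_iX_i\|_{L^k}\le C\sqrt k\|w\|_2\|X_1\|_{L^k}$ for centered i.i.d. variables. With Minkowski's inequality,

$$\|Z_1\|_{L^k}\le Ck^{5/2}\|w\|_2,\qquad \|Z_2\|_{L^k}\le Ck^{9/2}\|w\|_2 .$$

Take $w=e_i$ and $k=6\ell$. Markov's inequality gives $\mathbb P_t(\mathcal E_t^c)\le d\delta^6\le\delta^5$. By Cauchy–Schwarz, truncation to $\mathcal E_t$ changes the first two moments of each $g(b_t,u_{t,i})$ by at most $C\delta^{5/2}$. This gives (ii).

For any $Z\ge0$, Hölder's inequality, part (i) and $\bar v_t\ge e^{-\ell}$ give

$$\mathbb E_t[m(b_t)^2Z]\le\big(\mathbb E_tm(b_t)^2\big)^{1-1/\ell}\|Z\|_{L^\ell}\le C\bar v_t\|Z\|_{L^\ell}.$$

Taking $Z=Z_1^2$ proves (iii). Taking $Z=Z_2$ proves (iv), because the truncation error there is at most $C\sqrt d\,\delta^{5/2}\|w\|_2\le\bar v_t\|w\|_2$. ∎

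**Lemma A.2 (Signal budget).** *Let $Q\succeq0$, $u\sim\mathcal N(0,I_d)$, $b=u^\top Qu$ and $p_i=\mathbb Eg(b,u_i)$. Then*

$$\|p\|_1\le C\,m(\operatorname{tr}Q),\qquad |p_i|\le CQ_{ii}.$$

*Suppose also that $Q\ne0$ is diagonal and $\psi(y)=y^2$. Then $0\le p_i\le2\,\mathbb E[Q_{ii}u_i^2/b]$. If moreover $\operatorname{tr}Q\le1$, then $p_i\ge cQ_{ii}$.*

*Proof.* Let $f_\lambda(y)=e^{-\lambda/\psi(y)}$. Frullani's integral gives

$$\log(1+b\psi(y))=\int_0^\infty(1-e^{-\lambda b})f_\lambda(y)\,\frac{d\lambda}\lambda .$$

Put $D(\lambda)=\mathbb Ee^{-\lambda b}=\det(I+2\lambda Q)^{-1/2}$. Under the law tilted by $e^{-\lambda b}/D(\lambda)$, the coordinate $u_i$ is a centered Gaussian with variance $\varsigma_i^2=((I+2\lambda Q)^{-1})_{ii}\le1$. Apply Tonelli's theorem to each of the two terms of $g$ and subtract:

$$p_i=\int_0^\infty D(\lambda)\big(\mathbb Ef_\lambda(U)-\mathbb Ef_\lambda(\varsigma_iU)\big)\frac{d\lambda}\lambda. \tag{9}$$

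For $\varsigma<1$, comparing densities shows that $\mathcal N(0,1)=\varsigma\,\mathcal N(0,\varsigma^2)+(1-\varsigma)\nu$ as a mixture, for a probability measure $\nu$. Its fourth moment is $3(1-\varsigma^5)/(1-\varsigma)\le15$. Also $0\le f_\lambda(y)\le\min\{1,2(1+y^2)^2/\lambda^2\}$. Hence

$$|\mathbb Ef_\lambda(U)-\mathbb Ef_\lambda(\varsigma_iU)|\le(1-\varsigma_i^2)\min\{1,C\lambda^{-2}\}. \tag{10}$$

Since $1-\varsigma_i^2\le2\lambda Q_{ii}$, this gives $|p_i|\le CQ_{ii}$.

Differentiating the determinant gives $D(\lambda)\sum_i(1-\varsigma_i^2)=-2\lambda D'(\lambda)$. Therefore

$$\|p\|_1\le2\int_0^\infty|D'(\lambda)|\min\{1,C\lambda^{-2}\}\,d\lambda\le C\,m(\operatorname{tr}Q),$$

where we used $\int|D'|\le1$ and $|D'|\le\operatorname{tr}Q$.

Now let $Q$ be diagonal and $\psi(y)=y^2$. The integrand of (9) is nonnegative, because $f_\lambda$ increases with $|y|$. Since $1-\varsigma_i^2=2\lambda Q_{ii}\varsigma_i^2$, (10) gives

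$$p_i\le2Q_{ii}\int_0^\infty\mathbb E[u_i^2e^{-\lambda b}]\,d\lambda=2\,\mathbb E[Q_{ii}u_i^2/b].$$

If $\operatorname{tr}Q\le1$, restrict (9) to $\lambda\in[1,2]$. There $D\ge e^{-2}$, $\varsigma_i\ge5^{-1/2}$ and $1-\varsigma_i\ge cQ_{ii}$. The derivative of $\mathbb Ef_\lambda(\varsigma U)=e^{-\sqrt{2\lambda}/\varsigma}$ in $\varsigma$ is bounded below on this range, so $p_i\ge cQ_{ii}$. ∎

The last lemma converts a bound on the signal into a bound on the number of active coordinates. It assumes nothing about the losses, the schedule or the weights.

**Lemma A.3 (Counting).** *W.h.p., for all $0\le r\le r'\le T$,*

$$\Big|\bigcup\{A_t:\ r\le t\le r',\ \tau_t-\tau_r\ge\Gamma^9\}\Big|\le\Gamma^7\Big(1+\Big(\sum_{r\le s<r'}\rho_s^2\Big)^{1/2}\Big).$$

*Proof.* Let $Y_{t,i}=-\log\omega_i+\sum_{s<t}\xi_{s,i}$. When all the events $\mathcal E_s$ hold, (2) gives

$$A_t=\{i:\ Y_{t,i}\le\min_jY_{t,j}+4\ell\}.$$

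Fix $r$, a number $\mathcal T\ge\Gamma^9$ and an integer $K\in[\Gamma^5,d]$. Put

$$R=\sqrt{\mathcal T/\ell^3}\ge\Gamma^4,\qquad \chi_t=\mathcal T+2R^2-(\tau_t-\tau_r).$$

Call $t\in[r,T]$ *admissible* if $\tau_t-\tau_r\le\mathcal T$ and $\Gamma(\sum_{r\le s<t}\rho_s^2)^{1/2}\le K$. Call it *late* if, in addition, $\tau_t-\tau_r\ge\mathcal T-R^2$. We will show that at most $5K$ coordinates are active at late times.

**Step 1: a test function.** Let $\Phi$ be the standard normal distribution function, and let

$$F(y,\chi)=\Phi(-y/\sqrt\chi)+1/d .$$

Then $F\le2$, $\partial_\chi F=\frac12\partial_y^2F$, and

$$|\partial_y^kF|\le C(\ell/\chi)^{k/2}F\qquad(1\le k\le4). \tag{11}$$

For $|y|\le\sqrt{\ell\chi}$, (11) follows from the Mills ratio bound. For larger $|y|$, it follows from $e^{-\ell/2}\le1/d$.

**Step 2: approximate conservation.** Let $x$ be determined at time $r$, and let $n_i\ge r$ be stopping times, possibly infinite. Set

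$$N_t=\sum_iF(Y_{t\wedge n_i,i}-x,\ \chi_{t\wedge n_i}),$$

and assume $N_r\le2K$. We claim that, with probability at least $1-2\delta$,

$$|N_t-N_r|\le K/2\quad\text{at all admissible }t. \tag{12}$$

Stop the process as soon as $N_t>4K$ or $\tau_t-\tau_r>\mathcal T$. In any step before stopping, $\chi_{t+1}\ge R^2$. Write $F_i,F_i',F_i''$ for the current values and $y$-derivatives, set to zero for coordinates with $n_i\le t$.

By (11), $F$ changes by at most a bounded factor along the step. Taylor's formula and the heat equation give

$$\Delta N=\langle F',\xi_t\rangle+\tfrac12\sum_iF_i''(\xi_{t,i}^2-v_t)+\mathrm{err},\qquad |\mathrm{err}|\le\frac{C\ell^{3/2}\Gamma}{R^3}\sum_iF_i(\xi_{t,i}^2+v_t).$$

The last two terms of $\Delta N$ together have absolute value at most $C\ell R^{-2}\sum_iF_i(\xi_{t,i}^2+v_t)$. Also, by (11) and $\sum_iF_i^2\le8K$,

$$\|F'\|_\infty\le\frac{C\sqrt\ell}R,\qquad \|F'\|_2\le\frac{C\sqrt{\ell K}}R,\qquad \|F''\|_2\le\frac{C\ell\sqrt K}{R^2}.$$

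Now use Lemma A.1(iii) and (iv), including the special case $\mathbb E_t\xi_{t,i}^2\le\Gamma\bar v_t$, and the bound $|\xi_{t,i}|\le\Gamma$. They give

$$|\mathbb E_t\Delta N|\le C\Big(\frac{\sqrt\ell}R\rho_t\sqrt{\bar v_t}+\frac{\ell\Gamma\sqrt K}{R^2}\bar v_t+\frac{\ell^{3/2}\Gamma^2K}{R^3}\bar v_t\Big),$$

$$\mathbb E_t(\Delta N)^2\le C\Big(\frac{\ell\Gamma K}{R^2}+\frac{\ell^2\Gamma^3K^2}{R^4}\Big)\bar v_t,\qquad |\Delta N|\le\frac{C\sqrt\ell\,\Gamma K}R .$$

Over these steps $\sum\bar v_t\le2\ell^3R^2$. Apply Cauchy–Schwarz to the drift and Freedman's inequality to the martingale part. With probability at least $1-2\delta$, up to and including the stopping time,

$$|N_t-N_r|\le C\Big(\ell^2\Big(\sum_{r\le s<t}\rho_s^2\Big)^{1/2}+\ell^4\Gamma\sqrt K+\frac{\ell^5\Gamma^2K}R\Big).$$

At admissible times the right side is at most $K/2$, because $\Gamma=\ell^6$, $K\ge\Gamma^5$ and $R\ge\Gamma^4$. So $N_t$ cannot first exceed $4K$ at an admissible time, and (12) follows.

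**Step 3: counting at late times.** By continuity, choose $x$ so that $\sum_iF(Y_{r,i}-x,\chi_r)=K$. Apply (12) with all $n_i=\infty$. At a late time, $N_t\ge K/2\ge2$, so some $i$ satisfies $\Phi((x-Y_{t,i})/\sqrt{\chi_t})\ge1/d$. Since $\chi_t\le3R^2$,

$$\min_iY_{t,i}\le x+\sqrt{6R^2\log d}\le x+R\sqrt\ell .$$

Every coordinate that is active at this time therefore has $Y_{t,i}\le x':=x+2R\sqrt\ell$.

By (11) and $\chi_r\ge\ell^3R^2$, replacing $x$ by $x'$ multiplies $N_r$ by at most $e^{C/\sqrt\ell}\le2$. Apply (12) again with $x'$, letting $n_i$ be the first late time at which $Y_{t,i}\le x'$. Each stopped coordinate contributes at least $1/2$ to a sum that is at most $5K/2$. So at most $5K$ coordinates are active at late times.

**Step 4: covering.** Let $\mathcal T_k=\Gamma^9(1+\ell^{-3})^k$ for $0\le k\le C\ell^4$. Since $\tau_T\le CT$, the intervals $[(1-\ell^{-3})\mathcal T_k,\mathcal T_k]$ cover $[\Gamma^9,\tau_T]$. A union bound over $r$, $K$ and $k$ costs at most $CdT\ell^4\delta\le\delta^{1/2}$.

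Given $r$ and $r'$, use

$$K=\Big\lceil\Gamma^5+\Gamma\Big(\sum_{r\le s<r'}\rho_s^2\Big)^{1/2}\Big\rceil .$$

If $K>d$, the lemma is trivial. Otherwise the union in the lemma has at most $C\ell^4K$ elements, which is within the stated bound. ∎

## B Proof of the Lower Bounds

We prove Theorem 4.1. Let $\ell$ be a large constant multiple of $\log d$, and let $T=\lfloor d^2/(\log d)^C\rfloor$. Use the weights $\omega_i=H_{ii}$, so that $\mathcal L(\theta)=\frac12\|\theta-\theta^*\|_\omega^2$.

While the loss is at most $d\,\mathcal L(\theta_0)$, each step has $\omega$-norm at most $2\sqrt d\,\|\theta_0-\theta^*\|_\omega$. By (3), the inactive parts of all these steps have total $\omega$-norm at most

$$2T\sqrt d\,\delta\,\|\theta_0-\theta^*\|_\omega=o(1)\,\|\theta_0-\theta^*\|_\omega. \tag{13}$$

**Part (a).** The weights are equal and the loss is strongly convex. So Theorem 3.4 applies, and $T_*=T$ with probability $1-o(1)$.

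Let $\mathcal V$ be the span of the first $t_0$ directions $\Sigma_{t'}^{1/2}u_t$ and of the axes $e_i$, $i\in J$. If the constant in Theorem 4.1 is large enough, then $\dim\mathcal V\le d/\ell$ with probability $1-o(1)$. When this fails, redefine $\mathcal V=\{0\}$.

Since $q_t=\|z_t\|^2/d$, the space $\mathcal V$ depends only on the vectors $u_t$. Its law is invariant under signed permutations of the coordinates. The mean of the orthogonal projection onto $\mathcal V$ is therefore a multiple of $I$, and taking traces shows that the multiple is at most $1/\ell$.

By Markov's inequality, with probability at least $1-4/\ell$,

$$\operatorname{dist}(\theta^*-\theta_0,\mathcal V)^2\ge\tfrac34\|\theta^*-\theta_0\|^2 .$$

By (13), $\theta_t-\theta_0$ stays within $o(1)\|\theta^*-\theta_0\|$ of $\mathcal V$ as long as the run has not diverged. Hence $\mathcal L(\theta_t)\ge(\frac34-o(1))\mathcal L(\theta_0)$ throughout that time. ∎

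**Part (b).** Since $\rho_t\le C$, Lemma A.3 with $r=0$ shows that at most $C\Gamma^7\sqrt T$ coordinates are active at times with $\tau_t\ge\Gamma^9$.

Consider the earlier times, with $\tau_t<\Gamma^9$. By (4), all $|M_{t,i}|\le\Gamma^6$ at these times. By Theorem 3.2, all but at most $\sqrt T$ coordinates also have $|P_{t,i}|\le\Gamma^6$ throughout them. Call such coordinates regular.

The first block contains a regular coordinate $i$, because $\sqrt T<d/2$. For each regular $j$ in the second block, (2) gives

$$\log\frac{H_{ii}\sigma_{t,i}}{H_{jj}\sigma_{t,j}}\ge\log\kappa-4\Gamma^6>4\ell .$$

So $j$ is inactive at all the earlier times.

In total, at most $C\Gamma^7\sqrt T\le d/8$ coordinates of the second block are ever active. The remaining ones carry at least $3/4$ of the initial loss. By (13), they carry at least $3/4-o(1)$ of it as long as the run has not diverged. ∎

## C Proof of the Upper Bounds

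We prove Theorem 4.2. Use the weights $\omega_i=H_{ii}$, and put

$$a_{t,i}=H_{ii}\sigma_{t,i},\qquad S_t=\sum_ia_{t,i},\qquad \gamma_t=m(\alpha S_t),\qquad \pi_{t,i}=\mathbb E_t\frac{a_{t,i}u_{t,i}^2}{\sum_ja_{t,j}u_{t,j}^2}.$$

The matrix $Q_t$ of Appendix A.2 is diagonal, with entries between $\alpha a_{t,i}/2$ and $\alpha a_{t,i}$. Thus $v_t\asymp\gamma_t^2$, and $0\le p_{t,i}\le2\pi_{t,i}$ by Lemma A.2.

Let $U'$ be an independent copy of $U$. An inactive coordinate satisfies

$$\pi_{t,i}\le\mathbb E\frac{\delta^4U^2}{\delta^4U^2+U'^2}=\frac{\delta^2}{1+\delta^2}\le\delta^2 .$$

Call an interval of steps a *sweep* if $\sum_t\pi_{t,i}\ge1$ over it for every $i$. By Lemma C.1 below, it is enough to find many disjoint sweeps.

**Step 1: the overall scale.** We have

$$S_{t+1}=\frac1{1-\alpha}\sum_i\frac{a_{t,i}}{1+b_tu_{t,i}^2}.$$

By (5), $b_tu_{t,i}^2\ge c\alpha S_t$ with probability at least $1/24$. Hence $\mathbb E_tS_{t+1}\le S_t(1+2\alpha-c\gamma_t)$.

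The function $\Psi(S)=\log(1+\alpha S)$ is concave and increasing, and $S_t\Psi'(S_t)\in[\gamma_t/2,\gamma_t]$. Therefore

$$\mathbb E_t\Psi(S_{t+1})-\Psi(S_t)\le2\alpha\gamma_t-\tfrac c2\gamma_t^2\le C\alpha^2-\tfrac c4\gamma_t^2 .$$

Summing and using $\Psi\ge0$ gives

$$\mathbb E\sum_{t<T}\gamma_t^2\le C\big(\alpha^2T+\log(1+\alpha S_0)\big). \tag{14}$$

In the other direction, Cauchy–Schwarz gives $1/S_{t+1}\le S_t^{-2}\sum_ia_{t,i}(1-\alpha+\alpha q_tu_{t,i}^2)$. Since $\mathbb E_t[q_tu_{t,i}^2]\le\frac32S_t$, iteration yields

$$\mathbb E[1/S_t]\le(1-\alpha)^t/S_0+\tfrac32 . \tag{15}$$

**Step 2: proof of (a).** Let $\ell$ be a large constant multiple of $\log(2d\kappa/(\alpha\varepsilon))$. The loss never increases, so we may take $T=\lceil\ell^C(d^2+d/\alpha)\rceil$.

By (14), with probability at least $0.9$,

$$\sum_{t<T}\gamma_t^2\le C(\alpha^2T+\ell)\le T/4 .$$

By (15), $\mathbb P(S_t<1/200)\le1/100$ for $t\ge\ell/\alpha$. So, with probability at least $0.9$, at most $T/4$ steps have $S_t<1/200$.

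On both events, at least $T/2$ steps have $\alpha/200\le\alpha S_t\le1$. Lemma A.2 then gives

$$\bar P_T:=\frac1d\sum_iP_{T,i}\ge\frac{c\alpha T}d .$$

Moreover, (4) gives $|M_{t,i}|\le2\Gamma^2(1+\alpha\sqrt T)$ for all $i$ and all $t\le T$.

We next show that the signal is shared almost equally. Fix $i$, $j$ and $t$. If $j$ was never active before $t$, then $P_{t,j}\le1$. Otherwise, let $s<t$ be its last active time, so that $P_{t,j}\le P_{s,j}+3$. By (2) and $j\in A_s$,

$$P_{s,j}\le P_{s,i}+2\log\kappa+4\ell+|M_{s,i}|+|M_{s,j}|.$$

Since $P_{\cdot,i}$ is nondecreasing, in both cases

$$P_{t,j}\le P_{t,i}+E,\qquad E:=5\Gamma^2(1+\alpha\sqrt T).$$

Consequently, on any interval where $\bar P$ grows by $3E$, every $P_{\cdot,i}$ grows by at least $E\ge2$. As $p_{t,i}\le2\pi_{t,i}$, such an interval is a sweep.

The increments of $\bar P$ are at most $2$. So $[0,T)$ contains at least $\lfloor c\alpha T/(4dE)\rfloor\ge\ell^2$ disjoint sweeps. Lemma C.1 and Markov's inequality bound the total failure probability by

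$$0.2+C\delta^{1/2}+(21/22)^{\ell^2}/\varepsilon\le1/4 .$$

**Step 3: proof of (b).** Let $\ell$ be a large constant multiple of $\log d$, and let $T=\lceil d\ell^2\rceil$. Here $S_0=2$, so (14) gives $\sum_{t<T}\gamma_t^2\le\Gamma^{-6}$ with probability at least $0.9$. Stop before the first step that would violate this bound.

Until then, $\gamma_t=\alpha S_t\le\Gamma^{-3}$ and $|\xi_{t,i}|\le2\Gamma^2\gamma_t\le2/\Gamma$. Freedman's inequality and Lemma A.1 show that w.h.p. all $|M_{t,i}|\le1/4$.

As long as all $|M_{t,i}+P_{t,i}|\le1$, the numbers $a_{t,i}$ are within a factor $e^2$ of one another. Lemma A.2 then gives $p_{t,i}\le C\gamma_t/d$, so

$$P_{t+1,i}\le C\sqrt T\,\Gamma^{-3}/d\le1/4 .$$

By induction, this situation persists until time $T$. Hence $\pi_{t,i}\ge e^{-2}/d$ throughout, and there are at least $c\ell^2$ disjoint sweeps. Lemma C.1 and Markov's inequality finish the proof. ∎

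**Lemma C.1.** *Let $T_0=0$, and let $T_{k+1}$ be the first time at which $[T_k,T_{k+1})$ is a sweep, or $\infty$ if there is none. Then*

$$\mathbb E\big[\mathcal L(\theta_{T_k})\mathbf 1_{T_k<\infty}\big]\le(21/22)^k\mathcal L(\theta_0).$$

*Proof.* Put $x_t=H^{1/2}(\theta_t-\theta^*)$. Exact line search projects $x_t$ onto the orthogonal complement of $H^{1/2}z_t$, so $\|x_t\|$ is nonincreasing. By sign symmetry,

$$x_{t+1}-x_t=-\operatorname{diag}(\pi_t)x_t+\zeta_t,\qquad \mathbb E_t\zeta_t=0,$$

$$\mathbb E_t\|\zeta_t\|^2\le\sum_i\pi_{t,i}x_{t,i}^2=\|x_t\|^2-\mathbb E_t\|x_{t+1}\|^2 .$$

Let $e_k=\mathbb E[\|x_{T_k}\|^2\mathbf 1_{T_k<\infty}]$ and $D_i=\sum_{T_k\le t<T_{k+1}}\pi_{t,i}x_{t,i}^2$. Summing the last identity gives

$$\mathbb E\sum_iD_i\le e_k-e_{k+1}.$$

Let $Z_i$ be the supremum of the absolute partial sums of $\zeta_{t,i}$ over the same interval. Doob's inequality gives $\mathbb E\sum_iZ_i^2\le4\,\mathbb E\sum_iD_i$.

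Suppose $T_{k+1}<\infty$, and fix $i$. On some initial part of the sweep, the weights $\pi_{s,i}$ sum to a number in $[1,2]$. At some time $t$ in that part, $x_{t,i}^2\le D_i$. By Cauchy–Schwarz,

$$\Big(\sum_{T_k\le s<t}\pi_{s,i}x_{s,i}\Big)^2\le2D_i .$$

Undoing the recursion from $t$ back to $T_k$ therefore gives $x_{T_k,i}^2\le9D_i+3Z_i^2$. Summing over $i$ and taking expectations,

$$e_{k+1}\le\mathbb E\big[\|x_{T_k}\|^2\mathbf 1_{T_{k+1}<\infty}\big]\le21(e_k-e_{k+1}).$$

Hence $e_{k+1}\le\frac{21}{22}e_k$. ∎
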